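# Deterministic Sampling for Non-Linear Diffusions: Tight KL Bounds from a Lipschitz Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic samplers for diffusion models with a general, possibly non-linear, forward process. Chen, Daras and Dimakis proved that such samplers converge in KL divergence, but their bound is exponential in the integrated Lipschitz constant of the score and depends on third derivatives of the log-density. We remove both dependences. We then determine the worst-case rate of the Euler sampler up to logarithmic factors. For non-degenerate noise and light-tailed data, $N$ steps in dimension $d$ give KL divergence $\widetilde O(d^2/N^2+B^2/N)$, where $B$ measures the time variation of the drift and vanishes for the standard forward processes. Both terms are necessary. To our knowledge, no KL bound polynomial in the Lipschitz constant was known for these samplers, even for the Ornstein–Uhlenbeck process.

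## 1 Introduction

A diffusion model corrupts data with a forward stochastic process and generates samples by undoing the corruption. The reversal can be made deterministic by following the *probability flow ODE* [SSK+21], which underlies the DDIM sampler [SME21].

Chen, Daras and Dimakis [CDD23] extended DDIM to non-linear forward processes and showed that the resulting sampler converges to the data distribution in KL divergence. Their main theorem has three limitations.

First, the number of steps is polynomial in a quantity $\Lambda\ge\exp(\int_0^T L_{\mathsf{sc},t}\,dt)$, where $L_{\mathsf{sc},t}$ is the Lipschitz constant of the score at time $t$. For the Ornstein–Uhlenbeck (OU) process started from an equal mixture of $\mathcal N(\pm\sqrt d\,e_1,\mathrm{Id})$, this is already $e^{\Omega(d)}$. Second, the theorem needs bounds on third derivatives of the log-densities, and the authors ask whether such smoothness is necessary. Third, the polynomial dependence on dimension and accuracy is unspecified.

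Later work obtained good rates for deterministic samplers in total variation, for linear forward processes [LWCC24, LHC25, TY25]. The sharpest KL guarantees are for samplers that inject noise [JZ25, JZL25]. We address all three limitations in the original setting.

**Theorem 1.1** (Informal, see Theorem 3.1). *The KL guarantee of [CDD23] holds with polynomial dependence on the Lipschitz constant of the score. It requires no bound on third derivatives of the log-densities or on the time variation of the score.*

**Theorem 1.2** (Informal, see Theorems 3.2 and 3.4). *Suppose the noise is non-degenerate, and the drift has size $O(\sqrt d)$ with light tails. Up to logarithms and polynomial factors in the Lipschitz constants and the time horizon, the Euler sampler reaches KL divergence $\varepsilon$ in $d/\sqrt\varepsilon+B^2/\varepsilon$ steps. Neither $d/\sqrt\varepsilon$ nor $1/\varepsilon$ can be improved in general.*

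We also give an explicit rate for the DDIM-type sampler, with the optimal requirement on its look-back parameter up to logarithms.

**Roadmap.** Section 2 fixes notation. Section 3 states the results and outlines the argument, and Section 4 compares them with earlier work. Appendices A to C bound the error of one step, Appendix D derives the KL bounds, and Appendix E proves the lower bounds.

## 2 Preliminaries

The forward process in $\mathbb R^d$ is
$$dx_t=f_t(x_t)\,dt+g(t)\,dW_t,\qquad x_0\sim q,\qquad 0\le t\le T.$$
Let $q_t$ be the density of $x_t$, and put
$$a(t)=\tfrac12g(t)^2,\qquad s_t=\nabla\ln q_t,\qquad v_t=f_t-as_t,\qquad \zeta_t=f_t-2as_t.$$
The Fokker–Planck equation reads $\partial_tq_t=-\operatorname{div}(q_tv_t)$. Hence the probability flow ODE $\dot y_t=v_t(y_t)$ preserves the marginals $q_t$ in both time directions, and
$$\tfrac{d}{dt}\ln q_t(y_t)=-\operatorname{div}v_t(y_t).\tag{1}$$

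We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r(q_t)$ norm at the relevant time, and $\|\cdot\|_{L^p}$ for the Lebesgue norm. Jacobians are $(\nabla Y)_{ij}=\partial_jY_i$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants.

**Regularity convention.** Call a function *tame* if it is smooth and each of its derivatives grows at most polynomially in $x$, uniformly in $t$. We assume that $a$, $f$ and $\ln q_t$ are tame and that $q$ has finite moments of all orders. This justifies differentiation and integration by parts. The constants implicit in this convention enter none of our bounds.

## 3 Discretization Analysis

### 3.1 The samplers

Let $h=T/N$. As in [CDD23], the samplers use exact scores and start from $X_N\sim q_T$. They iterate
$$X_{k-1}=F_k(X_k),\qquad F_k(x)=x-h\,w_k(x),$$
and $\tilde p$ denotes the law of $X_0$. Write $t=kh$. The *Euler sampler* takes $w_k=v_t$.

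The *DDIM-type sampler* of [CDD23] has an integer parameter $\ell\ge1$ and takes Euler steps when $k<\ell$. When $k\ge\ell$, it restores $x$ to time $t'=t-\ell h$ by setting $z=x-\ell h\,\zeta_t(x)$. It then solves $x=z+\ell hf_{t'}(z)+g(t')\sqrt{\ell h}\,\gamma$ for $\gamma$ and returns $z+(\ell-1)hf_{t'}(z)+g(t')\sqrt{(\ell-1)h}\,\gamma$. Eliminating $\gamma$ gives
$$w_k(x)=(\tfrac12+\kappa)\,\zeta_t(x)+(\tfrac12-\kappa)\,f_{t'}(z),\qquad \kappa=\ell\big(1-\sqrt{1-1/\ell}\big)-\tfrac12\in\Big[\frac1{8\ell},\frac1{2\ell}\Big].\tag{2}$$
We use (2) as the definition, also when $g(t')=0$. The excess $e_k=w_k-v_t$ is zero for an Euler step, and otherwise
$$e_k(x)=(\tfrac12-\kappa)\big(f_{t'}(z)-f_t(x)\big)-2\kappa a\,s_t(x).\tag{3}$$

### 3.2 Statement of results

**Assumption 1.** There are parameters $L_{\mathsf x},L_{\mathsf t},R,L_g,g_{\max},L_{\mathsf{sc}},L_\nabla\ge1$ such that:

1. $f_t(x)$ is $L_{\mathsf x}$-Lipschitz in $x$ and $L_{\mathsf t}$-Lipschitz in $t$, and $|f_t(0)|\le R$.
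2. $g^2$ is $L_g$-Lipschitz and $0\le g\le g_{\max}$.
3. Each $s_t$ is $L_{\mathsf{sc}}$-Lipschitz.
4. Each $\nabla f_t$ is $L_\nabla$-Lipschitz in operator norm.

This is Assumption 1 of [CDD23] with two conditions deleted: the Lipschitz bound on $\nabla^2\ln q_t$ and the Hölder bound on $t\mapsto s_t$.

**Theorem 3.1.** *Suppose Assumption 1 holds. Let $\eta=\ell^{-1}+\ell h$ for the DDIM-type sampler and $\eta=h$ for the Euler sampler. There is a quantity $\mathfrak C$, polynomially bounded in the parameters of Assumption 1 and in $d$, $e^{L_{\mathsf x}T}$ and $\mathbb E|x_T|^2$, such that*
$$\mathsf{KL}(\tilde p\,\|\,q)\le\mathfrak C\,\eta^{1/8}\qquad\text{whenever }\eta\le1/\mathfrak C.$$

The factor $e^{L_{\mathsf x}T}$ is at most the $\Lambda$ of [CDD23] and does not depend on the data. For OU it equals $e^T$, which is polynomial for the usual logarithmic horizon. The next theorem has no exponential factor.

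**Assumption 2.** We have $a>0$, and there are $m\ge2$, $K\ge1/T$, $B\ge0$ and $D\ge d+m$ such that, for every $t$:

1. $f_t$ and $as_t$ are $K$-Lipschitz, and $|\dot a|\le Ka$.
2. $\|f_t\|_m\le\sqrt{aKD}$.
3. The field $b_t=a\,\partial_t(f_t/a)$ satisfies $\|b_t\|_m\le B\sqrt a$.

Typically $D$ is of order $d$. We have $B=0$ for any time change of a time-homogeneous diffusion, including the variance preserving and variance exploding processes.

For the Euler sampler, set $\mathcal R=0$. For the DDIM-type sampler, set
$$\mathcal R=\Big(\frac K\ell+\omega\Big)\sqrt D+\ell h\big(K^2\sqrt D+\sqrt K\,B+\sqrt K\,MD\big),$$
where $M=\sup_t\sqrt{a(t)}\operatorname{Lip}(\nabla f_t)$ and $\omega=\sup_{t,x}\|\nabla f_t(x)-\nabla f_{t-\ell h}(x)\|_{\mathsf{op}}$.

**Theorem 3.2.** *Suppose Assumption 2 holds, and let*
$$\mathcal E=T\big(K^2Dh+B\sqrt h\big)\ln(2N)+T\mathcal R.$$
*Then $\mathsf{TV}(\tilde p,q)\lesssim\mathcal E$. If moreover $m\ge C(KT+\ln D)$ and $\mathcal E\le c$, then*
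$$\mathsf{KL}(\tilde p\,\|\,q)+\mathsf{KL}(q\,\|\,\tilde p)\lesssim m\,\mathcal E^2.$$

For the Euler sampler, this involves no higher-order smoothness of either $f_t$ or $\ln q_t$.

**Corollary 3.3.** *Let $f_t(x)=-x$, $g=\sqrt2$ and $1\le T\lesssim\ln(d/\varepsilon)$, with $\varepsilon\le1/2$. Suppose the scores are $L$-Lipschitz with $L\ge1$, and $(\mathbb E|x_0|^m)^{1/m}\lesssim\sqrt{d+m}$ for all $m\ge2$. Then $\mathsf{KL}(\tilde p\|q)\le\varepsilon$ is achieved by $\widetilde O(L^{5/2}(d+L)/\sqrt\varepsilon)$ Euler steps, or by $\widetilde O(L^4(d+L)/\varepsilon)$ DDIM-type steps.*

*Proof.* Apply Theorem 3.2 with $K=L$, $B=M=\omega=0$, $m\asymp LT+\ln d$ and $D\asymp d+m$. For the DDIM-type sampler, take $\ell\asymp LT\sqrt{mD/\varepsilon}$. ∎

**Theorem 3.4.** *Let $T=1$, $g=\sqrt2$, $d\ge2$ and $N\ge8$.*

*(a) There is an instance satisfying Assumption 2 for every $m$, with $K\lesssim1$, $B=0$ and $D\lesssim dm$, on which the Euler sampler has $\mathsf{TV}(\tilde p,q)\gtrsim\min(1,d/N)$.*

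*(b) There is such an instance with $K,B\lesssim1$ and $D\lesssim d+m$, on which the Euler sampler has $\mathsf{TV}(\tilde p,q)\gtrsim N^{-1/2}$.*

*(c) If $f=0$, $q=\mathcal N(0,\mathrm{Id})$ and $\ell h\le c$, the DDIM-type sampler has $\mathsf{KL}(\tilde p\|q)\gtrsim d/\ell^2$.*

Combine this with Pinsker's inequality and Theorem 3.2 for $m\asymp\ln d$. Over the class $T=1$, $K\lesssim1$, $D\lesssim dm$, the worst-case number of Euler steps needed for small KL error $\varepsilon$ is
$$\widetilde\Theta(d/\sqrt\varepsilon)\quad\text{if }B=0,\qquad\qquad\widetilde\Theta(d/\sqrt\varepsilon+1/\varepsilon)\quad\text{if }B\lesssim1.$$
Part (c) shows that the requirement $\ell\gtrsim\sqrt{d/\varepsilon}$ is also necessary in the regime $\ell h\le c$.

### 3.3 Proof overview

The factor $\Lambda$ in [CDD23] comes from applying Grönwall's inequality to Fisher information along the sampler. We never differentiate the sampler's density. Instead we use the Matusita distances [Mat67]
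$$H_p(\mu,\nu)=\|\mu^{1/p}-\nu^{1/p}\|_{L^p},\qquad p\ge1.$$
Here $H_1=2\,\mathsf{TV}$ and $H_2$ is the Hellinger distance. Each $H_p$ is a metric invariant under diffeomorphisms, so
$$H_p(\tilde p,q)\le\sum_{k=1}^NH_p\big((F_k)_\#q_{kh},\,q_{(k-1)h}\big).\tag{4}$$

Call $p$ *admissible* if $p=1$ or $1\le p\le m/4$. The main estimate is the following.

**Lemma 3.5** (Proved in Appendix C). *Let $t=kh$ and $\tau=\min(t,1/K)$. Suppose Parts 1–3 of Assumption 2 hold on $[t-\tau,t]$, and*
$$KDh\le\tfrac16,\qquad\text{and for the DDIM-type sampler also}\quad K\ell h\le\tfrac16,\quad \ell hB\le\sqrt K.\tag{5}$$
*Then for every admissible $p$,*
$$H_p\big((F_k)_\#q_t,\,q_{t-h}\big)\lesssim h^2KD/\tau+h^{3/2}B\ln(2N)+h\mathcal R.$$

A direct Taylor expansion of this error involves derivatives of $\ln q_t$ up to fourth order. We arrange the expansion so that the derivatives beyond second order appear only through $u=\partial_t\ln q_t$. The function $u$ solves a parabolic equation, whose smoothing effect supplies the needed regularity.

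KL divergence has no triangle inequality, so a further step is required. For Theorem 3.2 we apply (4) with both $p=2$ and a large $p$. The second application shows that a large likelihood ratio has probability at most $(C\mathcal E)^p$, which outweighs a crude exponential bound on its logarithm. For Theorem 3.1, where the bound may use only second moments, we instead treat $-\ln q_t$ as a Lyapunov function for the sampler.

The lower bounds (a) and (b) exploit resonance. The drift has a small oscillation that cancels along the ODE, but the sampler meets it at nearly the same phase in every step.

## 4 Related Work

The closest work is [CDD23], whose setting and samplers we adopt. Su, Hu, Pi and Liu [SHPL25] bound the KL error of continuous-time flow matching, also with exponential factors and higher-order smoothness.

For linear forward processes, Li, Wei, Chi and Chen [LWCC24] prove a total variation bound $\widetilde O(d/N)$ once $N$ exceeds roughly $d^2$. The works [LHC25, TY25] replace $d$ by an intrinsic dimension. These results use early stopping, need no Lipschitz assumption on the true score, and allow score errors, so ours do not subsume them. They rely on Gaussian transition kernels and do not bound KL divergence. Li, Di and Gu [LDG24] decompose the total variation error for general forward processes and derive rates for linear ones. The case $p=1$ of (4) is the discrete form of the stability principle used there and in [HHL24]. A related expansion of solver error at the level of densities appears in [OK26], and [JLCL26] proves lower bounds on the order of DDIM using Gaussian data.

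Other guarantees are available for different algorithms, including ODE steps with Langevin correctors [CCL+23], stochastic samplers [JZ25, JZL25], and collocation methods [GCS26]. All of these concern linear forward processes.

Several of our tools adapt classical ones. Lemma A.1 gives finite-dimensional versions of divergence estimates on Wiener space [ÜZ00]. Lemma B.1 uses the Bernstein and Bakry–Émery gradient method [BGL14] and energy estimates in the style of Lions [Lio61]. Bounding KL by Hellinger distance plus a tail term is a standard device; see [WS95]. Score perturbation bounds like the one inside Lemma D.1 appear for linear processes in [LLT22, CCL+23].

## 5 Conclusion

A Lipschitz bound on the score suffices for polynomial KL convergence of deterministic samplers, including for non-linear forward processes. For the Euler sampler, our dependence on dimension and accuracy is optimal up to logarithms.

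**Limitations and future directions.** Like [CDD23], we use exact scores and state KL bounds for initialization at $q_T$. Starting from another law $\pi$ adds $\mathsf{TV}(\pi,q_T)$ to the total variation bound. We rely on the qualitative regularity convention of Section 2. We do not claim optimal dependence on $K$ and $T$, or an optimal step count for the DDIM-type sampler. Finally, the instance in Theorem 3.4(a) is non-linear, and $d$ enters it through the size $\sqrt d$ of the drift. It does not rule out faster rates for linear drifts.

## A Proof Preliminaries

Define the weighted divergence and the derivative along the flow by
$$\delta Y=\operatorname{div}Y+\langle s_t,Y\rangle,\qquad \partial^v=\partial_t+\langle v_t,\nabla\rangle.$$
With expectations under $q_t$, we have
$$\mathbb E[\varphi\,\delta Y]=-\mathbb E\langle\nabla\varphi,Y\rangle,\qquad \tfrac d{dt}\mathbb E\varphi=\mathbb E\,\partial^v\varphi,\qquad u:=\partial_t\ln q_t=-\delta v.$$
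For $\|A\|_{\mathsf{op}}\le1/2$, the power series of the logarithm gives
$$|\ln\det(\mathrm{Id}+A)-\operatorname{tr}A|\le d\|A\|_{\mathsf{op}}^2,\qquad|\ln\det(\mathrm{Id}+A)|\le2d\|A\|_{\mathsf{op}}.\tag{6}$$

**Lemma A.1.** *Suppose $s=s_t$ is $L$-Lipschitz, and let $r\ge2$.*

1. $\|s\|_r\le\sqrt{L(d+r)}$.
2. *If $Y$ is tame, then $\|\delta Y\|_2^2\le\mathbb E\|\nabla Y\|_F^2+L\|Y\|_2^2$.*
3. *If $Y$ is $\lambda$-Lipschitz, then $\|\delta Y\|_r\lesssim\sqrt r\,\big(\sqrt L\|Y\|_{2r}+\lambda\sqrt{d+r}\big)$.*

*Proof.* Part 1 follows from $\mathbb E|s|^r=-\mathbb E\operatorname{div}(|s|^{r-2}s)\le L(d+r-2)\|s\|_r^{r-2}$.

For Part 2, expand
$$\delta((\nabla Y)Y)=\langle Y,\nabla\delta Y\rangle+\operatorname{tr}((\nabla Y)^2)-\langle Y,(\nabla s)Y\rangle.$$
Taking expectations gives $\mathbb E(\delta Y)^2=\mathbb E\operatorname{tr}((\nabla Y)^2)-\mathbb E\langle Y,(\nabla s)Y\rangle$.

For Part 3, let $V=L|Y|^2/2+\lambda^2d$. If $|\theta|\lambda\le1/2$, then $x\mapsto x+\theta Y(x)$ is a bi-Lipschitz bijection. Changing variables and using (6),
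$$1=\int q_t(x+\theta Y)\det(\mathrm{Id}+\theta\nabla Y)\,dx\ge\mathbb E\exp(\theta\,\delta Y-\theta^2V).$$
Applying this to $\pm\theta$ with $\theta>0$ gives $\mathbb P(\theta|\delta Y|-\theta^2V>y)\le2e^{-y}$. Hence $\|\delta Y\|_r\le Cr/\theta+\theta\|V\|_r$. Now take $\theta=\sqrt r/(\sqrt L\|Y\|_{2r}+2\lambda\sqrt{d+r})$. ∎

Under Assumption 2, the fields $v$ and $\zeta$ are $2K$- and $3K$-Lipschitz, and $\|v\|_m,\|\zeta\|_m\le3\sqrt{aKD}$. On any interval of length $1/K$, the function $a$ varies by a factor of at most $e$, so we omit its argument inside $\lesssim$.

For admissible $p$ and tame $\lambda$-Lipschitz $Y$, Lemma A.1 gives
$$\|\delta Y\|_{2p}\lesssim\sqrt p\,\big(\sqrt{K/a}\,\|Y\|_m+\lambda\sqrt D\big),\qquad\text{and hence}\qquad\|u\|_{2p}\lesssim K\sqrt{pD}.\tag{7}$$
Here we use Part 2 if $p=1$ and Part 3 if $p\le m/4$. In the latter case $Y$ need not be tame.

**Lemma A.2.** *For tame $Y$, we have $\partial^v\delta Y=\delta(\partial^vY-(\nabla v)Y)$. Consequently $\bar u=u/a$ solves*
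$$\partial^v\bar u=\delta(a\nabla\bar u-b/a).\tag{8}$$

*Proof.* Direct differentiation gives
$$\partial^v\nabla\varphi=\nabla\partial^v\varphi-(\nabla v)^\top\nabla\varphi,\qquad\partial^v\operatorname{div}Y=\operatorname{div}\partial^vY-\operatorname{tr}(\nabla v\nabla Y).\tag{9}$$
By (1) and (9), $\partial^vs=-\nabla\operatorname{div}v-(\nabla v)^\top s$. Therefore
$$\partial^v\delta Y=\delta(\partial^vY)-\operatorname{tr}(\nabla v\nabla Y)-\langle\nabla\operatorname{div}v,Y\rangle-\langle s,(\nabla v)Y\rangle,$$
and the last three terms sum to $-\delta((\nabla v)Y)$.

Taking $Y=v$ gives $\partial^vu=-\delta(\partial_tv)$. Since $\partial_tv=b+(\dot a/a)v-a\nabla u$, we obtain $\partial^vu=\delta(a\nabla u-b)+(\dot a/a)u$. This is (8). ∎

## B Regularity in Time

Call $\varphi$ *homogeneous* if $\partial^v\varphi=\delta(a\nabla\varphi)$. Equivalently, $\mathcal H\varphi=0$, where
$$\mathcal H=\partial_t-a\Delta+\langle\zeta,\nabla\rangle.$$
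We use the standard fact that this Kolmogorov equation has a tame solution for every tame initial condition, when $\zeta$ is tame and globally Lipschitz. The solution is given by the Feynman–Kac formula; see [Kry80, Chapter 2].

**Lemma B.1.** *Let $r\ge2$ and $0<t-t_0\le1/K$. Suppose Part 1 of Assumption 2 holds on $[t_0,t]$, and let $\varphi,G$ be tame there.*

1. *If $\partial^v\varphi=\delta(a\nabla\varphi+G)$, then $\|\varphi_t\|_r^2\le\|\varphi_{t_0}\|_r^2+r\int_{t_0}^t\|G_\sigma\|_r^2/a(\sigma)\,d\sigma$.*
2. *If $\varphi$ is homogeneous, then $\sqrt a\,\|\nabla\varphi_t\|_r\le2(t-t_0)^{-1/2}\|\varphi_{t_0}\|_r$.*
3. *If $\varphi$ is homogeneous, then $\|\partial^v\varphi_t\|_r\lesssim\sqrt r\,(t-t_0)^{-1}\|\varphi_{t_0}\|_r$.*

*Proof.* For Part 1, integrate by parts and apply the inequalities of Young and Hölder:
$$\tfrac d{d\sigma}\mathbb E|\varphi|^r=-r(r-1)\,\mathbb E\big[|\varphi|^{r-2}(a|\nabla\varphi|^2+\langle\nabla\varphi,G\rangle)\big]\le\frac{r(r-1)}{4a}\|\varphi\|_r^{r-2}\|G\|_r^2.$$
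Thus $(\epsilon+\mathbb E|\varphi|^r)^{2/r}$ has derivative at most $r\|G\|_r^2/a$. Integrate and let $\epsilon\downarrow0$.

For Part 2, we have $\mathcal H(\varphi^2)=-2a|\nabla\varphi|^2$ and
$$\mathcal H|\nabla\varphi|^2=-2a\|\nabla^2\varphi\|_F^2-2\langle\nabla\varphi,(\nabla\zeta)\nabla\varphi\rangle\le6K|\nabla\varphi|^2.$$
So $Q_\sigma=(\sigma-t_0)a|\nabla\varphi|^2+4\varphi^2$ satisfies
$$\mathcal HQ\le a|\nabla\varphi|^2\big(1+7K(\sigma-t_0)-8\big)\le0.$$
The function $\Psi(y)=(y+\epsilon)^{r/2}$ is convex and increasing, so $\frac d{d\sigma}\mathbb E\Psi(Q)=\mathbb E\,\mathcal H\Psi(Q)\le0$. Letting $\epsilon\downarrow0$ gives $\|Q_t\|_{r/2}\le4\|\varphi_{t_0}\|_r^2$, which proves Part 2.

For Part 3, let $\psi=\delta\nabla\varphi$, so that $\partial^v\varphi=a\psi$. By Lemma A.2 and (9),
$$\partial^v\psi=\delta\big(a\nabla\psi-(\nabla v+\nabla v^\top)\nabla\varphi\big).$$
Let $t_*=(t_0+t)/2$. On $[t_*,t]$, the function $(\sigma-t_*)\psi_\sigma$ starts from zero and satisfies the equation of Part 1 with
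$$G=\nabla\varphi-(\sigma-t_*)(\nabla v+\nabla v^\top)\nabla\varphi,\qquad|G|\le3|\nabla\varphi|.$$
Parts 1 and 2 now give $(t-t_*)^2\|\psi_t\|_r^2\lesssim r\|\varphi_{t_0}\|_r^2/a^2$. ∎

The source term $b$ in (8) has no assumed derivative bound. We handle it by splitting $u$ into a regular part and a small remainder.

**Lemma B.2.** *Under the hypotheses of Lemma 3.5, let $k\ge2$ and $r=2p$. On $[t-h,t]$ we can write $u=\varphi+\psi$ with $\varphi$ tame and*
$$\|\psi\|_r\lesssim B\sqrt{rh},\qquad\|\varphi\|_r\lesssim K\sqrt{rD},$$
$$\sqrt a\,\|\nabla\varphi\|_r\lesssim\sqrt r\big(B\ln(2N)+K\sqrt{D/\tau}\big),\qquad\|\partial^v\varphi\|_r\lesssim r\big(B/\sqrt h+K\sqrt D/\tau\big).$$

*Proof.* Since $\tau\ge2h$, there is an integer $1\le J\le\log_2N$ with $2^Jh\le\tau<2^{J+1}h$. For $1\le j\le J$, let $t_j=t-2^jh$, and let $\varphi^j$ be the homogeneous solution on $[t_j,t]$ started from $\bar u_{t_j}$. By (8) and Lemma B.1(1),
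$$\|\bar u_\sigma-\varphi^j_\sigma\|_r\lesssim(B/a)\sqrt{r2^jh}\qquad(t_j\le\sigma\le t).\tag{10}$$
Set $\varphi=a\varphi^1$ and $\psi=u-\varphi$. The bound on $\psi$ is (10). The bound on $\varphi$ follows from (7) and Lemma B.1(1).

For the derivatives at a time $\sigma\in[t-h,t]$, write
$$\varphi^1=\varphi^J+\sum_{j<J}(\varphi^j-\varphi^{j+1}).$$
The $j$th summand is homogeneous on $[t_j,t]$, with initial norm $\lesssim(B/a)\sqrt{r2^jh}$ by (10). Since $\sigma-t_j\ge2^{j-1}h$, Lemma B.1 gives
$$\sqrt a\,\|\nabla(\varphi^j-\varphi^{j+1})\|_r\lesssim\frac{\sqrt r\,B}a,\qquad\|\partial^v(\varphi^j-\varphi^{j+1})\|_r\lesssim\frac{rB}{a\sqrt{2^jh}}.$$
The function $\varphi^J$ has initial norm $\lesssim K\sqrt{rD}/a$, and $\sigma-t_J\ge\tau/4$. Its corresponding bounds are therefore $K\sqrt{rD/\tau}/a$ and $rK\sqrt D/(a\tau)$.

Sum these bounds and multiply by $a$. The remaining term $\dot a\varphi^1$ in $\partial^v\varphi$ has norm $\lesssim K^2\sqrt{rD}$, which is absorbed because $K\le1/\tau$. ∎

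## C Bounding the Error of One Step

Assume the hypotheses of Lemma 3.5, and write $w=w_k$.

### C.1 The excess term

**Lemma C.1.** *The field $w$ is $3K$-Lipschitz, $\|w\|_m\lesssim\sqrt{aKD}$, and $\|\delta e_k\|_p\lesssim\sqrt p\,\mathcal R$.*

*Proof.* This is immediate for an Euler step. Otherwise $x\mapsto z$ is $\frac32$-Lipschitz by (5), so (2) is a convex combination of $3K$-Lipschitz fields. Write
$$e_k=-2\kappa as_t+(\tfrac12-\kappa)(e'+e''),\qquad e'=f_{t'}-f_t,\qquad e''(x)=f_{t'}(z)-f_{t'}(x).$$
Along an ODE trajectory,
$$|e'(y_t)|\le|f_t(y_t)-f_{t'}(y_{t'})|+K|y_t-y_{t'}|\le\int_{t'}^t\big(|\partial_\sigma f_\sigma|+2K|v_\sigma|\big)(y_\sigma)\,d\sigma.$$
Since $\partial_tf=b+(\dot a/a)f$, this yields $\|e'\|_m\lesssim\ell h\sqrt a\,(B+K\sqrt{KD})$. Also $|e''|\le K\ell h|\zeta|$. Together with (5), these bounds give $\|w\|_m\lesssim\sqrt{aKD}$.

The field $e'$ is $\omega$-Lipschitz. By (7),
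$$\|\delta(2\kappa as_t)\|_p+\|\delta e'\|_p\lesssim\sqrt p\,\big((K/\ell+\omega)\sqrt D+\ell h(\sqrt KB+K^2\sqrt D)\big).$$
It remains to show
$$\|\delta e''\|_p\lesssim\sqrt p\,\ell h\,(K^2\sqrt D+\sqrt KMD).\tag{11}$$
We have $\|\nabla e''\|_{\mathsf{op}}\lesssim\ell h(K^2+M|\zeta|/\sqrt a)$, so Lemma A.1(2) proves (11) for $p=1$.

For $p\le m/4$, let $\Pi_j$ be the projection onto the ball of radius $R_j=3\cdot2^j\sqrt{aKD}$ about the origin. Define
$$e''_j(x)=f_{t'}\big(x-\ell h\,\Pi_j\zeta(x)\big)-f_{t'}(x).$$
Then $|e''_j|\le K\ell h|\zeta|$ and $\operatorname{Lip}(e''_j)\lesssim\ell h(K^2+2^jM\sqrt{KD})$. By (7), $\|\delta e''_j\|_{2p}$ is at most $O(2^j)$ times the right side of (11).

Let $A_0=\{|\zeta|<R_0\}$ and $A_j=\{R_{j-1}\le|\zeta|<R_j\}$ for $j\ge1$. On $A_j$ we have $\delta e''=\delta e''_j$, and Markov's inequality gives $\mathbb P(A_j)^{1/(2p)}\le4^{1-j}$. By Hölder's inequality,
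$$\|\delta e''\|_p\le\sum_{j\ge0}4^{1-j}\|\delta e''_j\|_{2p},$$
which proves (11). ∎

### C.2 Proof of Lemma 3.5

For $0\le\theta\le h$, let $F^\theta(x)=x-\theta w(x)$. Since $3Kh\le1/2$, this is a diffeomorphism with a $2$-Lipschitz inverse. The field $w^\theta=w\circ(F^\theta)^{-1}$ is tame and $6K$-Lipschitz. From $|w(F^\theta(x))-w(x)|\le|w(x)|/2$ we get $|w^\theta|\le2|w|$. Hence, by Lemma C.1 and (7),
$$\|w^\theta\|_m\lesssim\sqrt{aKD},\qquad\|\delta w^\theta\|_{2p}\lesssim K\sqrt{pD}.\tag{12}$$

Let $\rho_\sigma=q_\sigma^{1/p}$, and define
$$U_\theta\phi=(\phi\circ F^\theta)\,(\det\nabla F^\theta)^{1/p}.$$
This is a linear isometry of $L^p$, and the distance to be bounded equals $\|U_h\rho_{t-h}-\rho_t\|_{L^p}$. Since $\partial_\theta\ln\det\nabla F^\theta=-(\operatorname{div}w^\theta)\circ F^\theta$,
$$\partial_\theta U_\theta(\rho_t\phi)=-U_\theta\Big(\rho_t\big[\langle w^\theta,\nabla\phi\rangle+\tfrac1p\phi\,\delta w^\theta\big]\Big).\tag{13}$$

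**Expansion in space.** Write $U_\theta\rho_t=e^{\Gamma_\theta/p}$ with $\Gamma_\theta=\ln q_t\circ F^\theta+\ln\det\nabla F^\theta$. Then $\partial_\theta\Gamma_\theta=-(\delta w^\theta)\circ F^\theta$, and
$$\partial^2_\theta\Gamma_\theta=\langle w,(\nabla s_t\circ F^\theta)w\rangle-\operatorname{tr}\big[((\mathrm{Id}-\theta\nabla w)^{-1}\nabla w)^2\big].$$
Since $w=w^\theta\circ F^\theta$, the isometry and (12) give
$$\|\partial_\theta^2U_\theta\rho_t\|_{L^p}\le\frac{\|\delta w^\theta\|_{2p}^2}{p^2}+\frac{(K/a)\|w^\theta\|_{2p}^2+36K^2d}p\lesssim K^2D.$$
At $\theta=0$ the first derivative is $-\rho_t\,\delta w/p=\rho_t(u_t-\delta e_k)/p$. Taylor's formula and Lemma C.1 therefore give
$$\|U_h\rho_t-\rho_t-\tfrac hp\rho_tu_t\|_{L^p}\lesssim h^2K^2D+h\mathcal R.$$

**Expansion in time.** Since $\rho_{t-h}=\rho_t-\frac1p\int_{t-h}^t\rho_\sigma u_\sigma\,d\sigma$, it follows that
$$\|U_h\rho_{t-h}-\rho_t\|_{L^p}\lesssim h^2K^2D+h\mathcal R+\frac1p\int_{t-h}^t\|U_h(\rho_\sigma u_\sigma)-\rho_tu_t\|_{L^p}\,d\sigma.\tag{14}$$
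If $k=1$, then $\tau=h$. By (7), the last term is $\lesssim hK\sqrt D\le h^2KD/\tau$, and the lemma follows.

If $k\ge2$, split $u=\varphi+\psi$ as in Lemma B.2. The contribution of $\psi$ to (14) is $\lesssim h^{3/2}B$. For $\varphi$, use
$$\|U_h(\rho_\sigma\varphi_\sigma)-\rho_t\varphi_t\|_{L^p}\le\|\rho_\sigma\varphi_\sigma-\rho_t\varphi_t\|_{L^p}+\|U_h(\rho_t\varphi_t)-\rho_t\varphi_t\|_{L^p}.$$
Bound the first term by integrating
$$\partial_\sigma(\rho\varphi)=\rho\,\big(\partial^v\varphi-\langle v,\nabla\varphi\rangle+u\varphi/p\big),$$
and the second by integrating (13). By Hölder's inequality, (7) and (12), their sum is
$$\lesssim h\sup_{[t-h,t]}\Big(\|\partial^v\varphi\|_{2p}+\sqrt{aKD}\,\|\nabla\varphi\|_{2p}+K\sqrt{D/p}\,\|\varphi\|_{2p}\Big).$$
By Lemma B.2, the contribution of $\varphi$ to (14) is thus
$$\lesssim h^2\Big(\frac B{\sqrt h}+\frac{K\sqrt D}\tau+B\sqrt{KD}\ln(2N)+\frac{K^{3/2}D}{\sqrt\tau}+K^2D\Big).$$
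Finally, use $K\le1/\tau$ and $\sqrt{KD}\le h^{-1/2}$. ∎

## D Bounding the KL Divergence

Let $Z=\ln(\tilde p/q)$. Along any trajectory of the sampler,
$$Z(X_0)=\ln q_T(X_N)-\ln q_0(X_0)-\sum_{k=1}^N\ln\det\nabla F_k(X_k).\tag{15}$$

### D.1 Proof of Theorem 3.2

The total variation bound is trivial if $\mathcal E>c$, so assume $\mathcal E\le c$. As $KT\ge1$, this implies (5). We also have
$$\sum_{k=1}^N\frac h{\min(kh,1/K)}\le1+\ln N+KT.\tag{16}$$
By (4) and Lemma 3.5, $H_p(\tilde p,q)\lesssim\mathcal E$ for every admissible $p$. The case $p=1$ is the total variation bound. For the KL bounds, fix $p=m/4\ge4$, and note that $2$ is also admissible.

**Splitting the likelihood ratio.** Let $(\mu,\nu)$ be $(\tilde p,q)$ or $(q,\tilde p)$, and write $\xi=\mu/\nu$. Then
$$\mathsf{KL}(\mu\|\nu)=\int(\xi\ln\xi-\xi+1)\,d\nu.$$
The integrand is at most $(\xi-1)^2\le9(\sqrt\xi-1)^2$ for $\xi\le4$. For $\xi\ge4$, it is at most $\xi\ln\xi\le4(\sqrt\xi-1)^2\ln\xi$.

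On $\{\xi>e^p\}$ we have $\mu^{1/p}-\nu^{1/p}\ge\mu^{1/p}/2$, so $\mu(\xi>e^p)\le(2H_p)^p$. Applying Cauchy–Schwarz on this event,
$$\mathsf{KL}(\mu\|\nu)\lesssim pH_2^2+(2H_p)^{p/2}\,\|Z\|_{L^2(\mu)}.\tag{17}$$

**A crude bound on $Z$.** Let $(y_t)$ solve the ODE with $y_t\sim q_t$. If $\mu=\tilde p$, take the sampler trajectory with $X_N=y_T$. If $\mu=q$, take the one with $X_0=y_0$. In either case $X_0\sim\mu$.

Each $F_k$ and its inverse are $e^{6Kh}$-Lipschitz. So the distance $\Delta$ between the two trajectories at the other endpoint satisfies
$$\Delta\le e^{6KT}\sum_k|F_k(y_{kh})-y_{(k-1)h}|\le e^{6KT}\Big(h\sum_k|w_k(y_{kh})|+\int_0^T|v_t(y_t)|\,dt\Big).$$
By Lemma C.1, $(\mathbb E\Delta^4)^{1/4}\lesssim e^{6KT}T\sqrt{KD\max a}$. Let $t\in\{0,T\}$ be that endpoint. Combining (15), (1) and (6),
$$|Z(X_0)|\le8KTd+|s_t(y_t)|\,\Delta+\frac K{2a(t)}\Delta^2.$$
Since $\max a\le e^{KT}\min a$ and $\|s_t\|_4\le\sqrt{KD/a(t)}$, we obtain $\|Z\|_{L^2(\mu)}\le e^{O(KT)}D$.

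For small enough $c$ we have $2H_p\le1/e$, and so $(2H_p)^{p/2}\lesssim\mathcal E^2e^{-p/2}$. The condition $m\ge C(KT+\ln D)$ makes the second term of (17) $O(\mathcal E^2)$. The first term is $O(m\mathcal E^2)$. ∎

### D.2 Pointwise estimates

We now work under Assumption 1. The letter $P\ge1$ denotes a quantity that is polynomially bounded as in Theorem 3.1 and may change from line to line. We assume $\eta\le1/P$ throughout. Note that $h\le\eta$ and $T\le P$, and that $v_t$ and $w_k$ are $P$-Lipschitz.

Two facts will be used. First, Lemma A.1(1) and Grönwall's inequality along the backward ODE give
$$\sup_t\mathbb E\big[|x_t|^2+|s_t(x_t)|^2\big]\le P.\tag{18}$$
Only $e^{L_{\mathsf x}T}$ arises here, because the score term is bounded in $L^2(q_t)$. Second, $f_t-f_\sigma$ is bounded by $L_{\mathsf t}|t-\sigma|$ and has a $2L_\nabla$-Lipschitz Jacobian. Taylor expansion over a distance $|t-\sigma|^{1/2}$ gives
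$$\|\nabla f_t-\nabla f_\sigma\|_{\mathsf{op}}\le P|t-\sigma|^{1/2}.\tag{19}$$

**Lemma D.1.** *Let $t=kh$, $x\in\mathbb R^d$ and $W=1+|x|+|s_t(x)|$. Let $(y_\sigma)$ solve the ODE with $y_t=x$. Then $|y_\sigma-x|\le PhW$ on $[t-h,t]$, and*
$$\ln q_t(x)-\ln q_{t-h}(F_k(x))\le-\int_{t-h}^t\operatorname{div}v_\sigma(y_\sigma)\,d\sigma+Ph\sqrt\eta\,W^2.$$

*Proof.* Let $\Phi$ be the flow map from time $t$ to time $\sigma\in[t-h,t]$. Then $\Phi-\mathrm{id}$ is $Ph$-Lipschitz, and $|\ln q_\sigma\circ\Phi-\ln q_t|\le Ph$ everywhere by (1). Apply the latter bound at $x$ and at $x+\xi$, and expand both log-densities to first order. This gives
$$|\langle s_\sigma(y_\sigma)-s_t(x),\xi\rangle|\le P\big(h+h|s_\sigma(y_\sigma)||\xi|+|\xi|^2\big).$$
Maximizing over $|\xi|=\sqrt h$ and using $Ph\le1/2$, we obtain $|s_\sigma(y_\sigma)-s_t(x)|\le P\sqrt h\,W$.

In particular, $|\dot y_\sigma|\le L_{\mathsf x}|y_\sigma|+PW$, so $|y_\sigma-x|\le PhW$. It follows that $|v_\sigma(y_\sigma)-v_t(x)|\le P\sqrt h\,W$. For a DDIM-type step we have $|z-x|\le P\eta W$, and so $|e_k(x)|\le P\eta W$ by (3). Hence
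$$|F_k(x)-y_{t-h}|\le Ph\sqrt\eta\,W.$$
Expand $\ln q_{t-h}$ around $y_{t-h}$, where its gradient has norm at most $PW$, and apply (1). ∎

The next lemma covers the steps where the noise is too weak for parabolic smoothing.

**Lemma D.2.** *Let $\alpha=\eta^{1/8}$ and $t=kh$. If $a(t)\le\alpha$, then $\mathsf{TV}((F_k)_\#q_t,q_{t-h})\le Ph\alpha$.*

*Proof.* On $[t-h,t]$ we have $a\le P\alpha$, so the score terms in $w_k$ and $v_\sigma$ have divergence at most $P\alpha$ in absolute value. For the drift terms, use (19), Part 4 of Assumption 1, the bounds $|z-x|,|y_\sigma-x|\le P\eta W$, and $\|\nabla z-\mathrm{Id}\|_{\mathsf{op}}\le P\eta$. Together these give
$$|\operatorname{div}w_k(x)-\operatorname{div}v_\sigma(y_\sigma)|\le P\alpha W.$$
By Lemma D.1 and (6),
$$Z_k(x):=\ln q_t(x)-\ln q_{t-h}(F_k(x))-\ln\det\nabla F_k(x)\le Ph\alpha W^2.$$
The total variation distance equals $\mathbb E_{q_t}(1-e^{-Z_k})_+\le\mathbb E_{q_t}(Z_k)_+$. Conclude by (18). ∎

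### D.3 Proof of Theorem 3.1

**Total variation.** Let $\alpha=\eta^{1/8}$ and $K=(L_{\mathsf x}+L_g+g_{\max}^2L_{\mathsf{sc}})/\alpha$. Consider a step with $a(t)>\alpha$. On $[t-\tau,t]$ we have $a\ge\alpha/2$. By (18) and (19), Parts 1–3 of Assumption 2 hold on this interval with
$$m=2,\qquad D\le P,\qquad B\le P\alpha^{-3/2},\qquad M\le P,\qquad\omega\le P\sqrt\eta.$$
Condition (5) holds because $\eta\le1/P$.

Apply Lemma 3.5 with $p=1$. Using (16) and $\ln(2N)\le Ph^{-1/8}$, these steps contribute at most $P\eta^{3/8}\alpha^{-2}=P\alpha$ to (4). Lemma D.2 handles the remaining steps. Therefore
$$\mathsf{TV}(\tilde p,q)\le P\eta^{1/8}.\tag{20}$$

**Moments along the sampler.** Define
$$S=h\sum_{k=1}^N\big(1+|X_k|+|s_{kh}(X_k)|\big)^2.$$
All maps involved are Lipschitz, so $\mathbb ES<\infty$. Summing Lemma D.1 gives, for every $k\ge0$,
$$\ln q_T(X_N)-\ln q_{kh}(X_k)\le P+P\sqrt\eta\,S.\tag{21}$$
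Integrating the inequality $q_t(x+\xi)\ge q_t(x)\exp(\langle s_t(x),\xi\rangle-L_{\mathsf{sc}}|\xi|^2/2)$ over $\xi$ yields
$$|s_t(x)|^2\le L_{\mathsf{sc}}\,d\ln L_{\mathsf{sc}}-2L_{\mathsf{sc}}\ln q_t(x).$$
Comparison with a standard Gaussian gives $\mathbb E[-\ln q_T(X_N)]\le\frac d2\ln2\pi+\frac12\mathbb E|x_T|^2$. Combining these two facts with (21),
$$\max_k\mathbb E|s_{kh}(X_k)|^2\le P(1+\sqrt\eta\,\mathbb ES).$$

For both samplers, $|w_k(x)|\le2L_{\mathsf x}|x|+P(1+|s_{kh}(x)|)$. The discrete Grönwall inequality therefore gives the same bound for $\max_k\mathbb E|X_k|^2$. Hence $\mathbb ES\le P(1+\sqrt\eta\,\mathbb ES)$. For small enough $\eta$, rearranging gives $\mathbb ES\le P$.

**Conclusion.** By (15), (21) and (6), $Z(X_0)\le P_1+P\sqrt\eta\,S$ for some polynomially bounded $P_1\ge0$. Since $y\le(1+y)(1-e^{-y})$ for $y\ge0$,
$$Z\le(1+P_1)(1-e^{-Z})_++(Z-P_1)_+.$$
Taking expectations under $\tilde p$ and using (20),
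$$\mathsf{KL}(\tilde p\,\|\,q)\le(1+P_1)\,\mathsf{TV}(\tilde p,q)+P\sqrt\eta\,\mathbb ES\le P\eta^{1/8}.\qquad∎$$

## E Lower Bounds

Here $a=1$ and $h=1/N$. For parts (a) and (b) of Theorem 3.4, we construct $q_t$ and $v_t$ with $\partial_tq_t=-\operatorname{div}(q_tv_t)$ and set $f_t=v_t+\nabla\ln q_t$. Then $q_t$ solves the Fokker–Planck equation with a Lipschitz drift, so it is the law of the forward process.

The constructions use one or two coordinates. The remaining coordinates are independent stationary OU processes, which the Euler sampler leaves fixed.

**Lemma E.1.** *Suppose $q_0=q_T$. Let $\vartheta$ be a measurable function with values in $\mathbb R/2\pi\mathbb Z$ such that $\vartheta_k=\vartheta(X_k)$ almost surely obeys*
$$\vartheta_{k-1}=\vartheta_k+c_k\cos\vartheta_k,\qquad0\le c_k\le\frac1{4N},$$
*where the $c_k$ may be random. Suppose that with probability at least $\pi_0$, both $|\cos\vartheta_N|\ge1/2$ and $\min_kc_k\ge c_*$. Then $\mathsf{TV}(\tilde p,q)\ge\pi_0Nc_*/64$.*

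*Proof.* By Taylor's theorem, $\sin\vartheta_{k-1}-\sin\vartheta_k\ge\frac12c_k\cos^2\vartheta_k\ge0$. The phase moves by at most $1/4$ in total, so on the stated event $|\cos\vartheta_k|\ge1/4$ for all $k$. Since $X_N\sim q$,
$$2\,\mathsf{TV}(\tilde p,q)\ge\mathbb E[\sin\vartheta_0-\sin\vartheta_N]\ge\pi_0Nc_*/32.\qquad∎$$

**Proof of Theorem 3.4(a).** Work in $\mathbb R^2$ with polar coordinates $(r,\theta)$, and let $x^\perp=(-x_2,x_1)$. Let $\gamma$ be the density of $\mathcal N(0,d\,\mathrm{Id}_2)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. Set
$$\alpha=c\min(d/N^2,1/N),\qquad\Omega=N\tan(2\pi/N)\in[2\pi,8],$$
$$\mu=1+\alpha\,\chi(r/\sqrt d)\cos(N\theta),\qquad q_t=q=\gamma\mu,\qquad v=\Omega x^\perp/\mu.$$
Then $q$ is a probability density, and $\operatorname{div}(qv)=\Omega\operatorname{div}(\gamma x^\perp)=0$.

The derivatives of $\mu$ vanish for $r<\sqrt d/2$. Elsewhere,
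$$r|\nabla\mu|\lesssim\alpha N\lesssim1,\qquad\|\nabla^2\mu\|_{\mathsf{op}}\lesssim\alpha N^2/d\lesssim1.$$
So $v$, $\nabla\ln q$ and $f$ are $O(1)$-Lipschitz. The drift is time-independent and vanishes at the origin. Hence $B=0$ and $\|f\|_m\lesssim\sqrt{dm}$.

An Euler step does not decrease $r$, and it changes $\theta$ by $-\arctan(h\Omega/\mu)$. Since $N\arctan(h\Omega)=2\pi$, the phase $\vartheta=N\theta$ changes modulo $2\pi$ by
$$N\big(\arctan(h\Omega)-\arctan(h\Omega/\mu)\big)=\frac{\Omega\,\alpha\,\chi(r/\sqrt d)}{\mu(1+\xi^2)}\cos\vartheta$$
for some $\xi\in[0,2]$, by the mean value theorem. For small $c$, the coefficient of $\cos\vartheta$ lies in $[0,1/(4N)]$. It is $\gtrsim\alpha$ when $r\ge\sqrt d$.

The event $\{r\ge\sqrt d,\ |\cos\vartheta|\ge1/2\}$ has probability $\gtrsim1$ under $q$. Lemma E.1 gives $\mathsf{TV}(\tilde p,q)\gtrsim N\alpha\asymp\min(1,d/N)$. ∎

**Proof of Theorem 3.4(b).** Work in $\mathbb R$, with $\gamma$ the standard Gaussian density. Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported, and equal to $1$ on $[-2,2]$. Set
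$$G_t(x)=c\,h^2\sin(2\pi t/h)\cos(x/\sqrt h)\,\chi(x)\gamma(x),\qquad q_t=\gamma+\partial_xG_t,\qquad v_t=-\partial_tG_t/q_t.$$
The continuity equation holds by construction. The function $G_t$ is supported in a fixed compact set, and $|\partial_t^i\partial_x^jG|\lesssim c\,h^{2-i-j/2}$ whenever $2i+j\le4$.

So for small $c$, each $q_t$ is a probability density with $q_t\ge\gamma/2$. Moreover $\partial_xs$, $\partial_ts$, $\partial_xv$ and $\partial_tv$ are all $O(1)$, and $|f_t(x)|\lesssim1+|x|$. Thus $K,B\lesssim1$ and $D\lesssim d+m$.

At grid times $q_t=\gamma$, and the Euler step is
$$x\mapsto x+2\pi c\,h^2\chi(x)\cos(x/\sqrt h).$$
The phase $\vartheta=x/\sqrt h$ therefore obeys the recursion of Lemma E.1 with $c_k=2\pi c\,h^{3/2}\chi(X_k)$. Trajectories started in $[-1,1]$ stay in $[-2,2]$, and the event $\{|x|\le1,\ |\cos\vartheta|\ge1/2\}$ has probability $\gtrsim1$. Hence $\mathsf{TV}(\tilde p,q)\gtrsim Nh^{3/2}=N^{-1/2}$. ∎

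**Proof of Theorem 3.4(c).** Here $q_t=\mathcal N(0,(1+2t)\mathrm{Id})$. Let $\theta_k=h/(1+2kh)\in[h/3,h]$. By (2), step $k$ multiplies its input by $1-(1+2\kappa\mathbf 1_{k\ge\ell})\theta_k$. The exact flow multiplies it by $\sqrt{1-2\theta_k}$. So $\tilde p=\mathcal N(0,\sigma^2\mathrm{Id})$, where
$$\ln\sigma=-2\kappa\sum_{k\ge\ell}\theta_k+O(h).$$
Since $\kappa\asymp1/\ell$ and $\ell h\le c$, we have $|\ln\sigma|\asymp1/\ell$. Therefore
$$\mathsf{KL}(\tilde p\,\|\,q)=\tfrac d2(\sigma^2-1-\ln\sigma^2)\asymp d/\ell^2.\qquad∎$$
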